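# METRIC REGULARITY IN GENERALIZED SEMI-INFINITE OPTIMIZATION: A NECESSARY AND SUFFICIENT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study parametric semi-infinite $C^1$ constraint systems in which an index set depends on the state variable. This set is cut out of a fixed ball by finitely many inequalities, the active indices lie in the interior of the ball, and no lower level constraint qualification is imposed. The right-hand sides of the generalized constraint and of the index inequalities are functions of the index and vary in the $C^1$ norm. We give a first-order condition at the reference point which is necessary and sufficient for metric regularity, and we compute the exact modulus. For standard systems the condition is the extended Mangasarian–Fromovitz constraint qualification. In general it is strictly weaker than the symmetric Mangasarian–Fromovitz constraint qualification: of each polytope of lower level multipliers it uses only the vertices and the faces of deficient rank, one at a time.

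## 1 INTRODUCTION

This paper deals with the feasible sets of generalized semi-infinite programs, that is, with systems of infinitely many inequalities whose index set moves with the state variable. Only first derivatives of the data will be used.

For a parameter $\omega=(t,a,c,b)$, let $M(\omega)$ be the set of all $x\in\mathbb R^n$ which solve

$$
\begin{aligned}
h_i(t,x)&=a_i &&(i=1,\dots,p),\\
q(t,x,z)&\ge c(z) &&(\forall z\in K(t)),\\
g_0(t,x,y)&\ge b_0(y) &&(\forall y\in Y(\omega,x)),
\end{aligned}\tag{1.1}
$$

where

$$Y(\omega,x):=\{y\in\mathcal Y\mid g_k(t,x,y)\le b_k(y),\ k=1,\dots,s\}.$$

Here $t\in T$, $a\in\mathbb R^p$, $c\in C(\mathcal K,\mathbb R)$ and $b=(b_0,\dots,b_s)\in C^1(\mathcal Y,\mathbb R^{s+1})$. The first two lines of (1.1) form a standard semi-infinite system, and the third line is the generalized constraint.

The set $M(\omega)$ need not be closed. Following the symmetric description in [19, 9, 8], we put

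$$g_k^\omega(x,y):=g_k(t,x,y)-b_k(y),\qquad G^\omega:=\max_{0\le k\le s}g_k^\omega,\qquad \sigma^\omega(x):=\min_{y\in\mathcal Y}G^\omega(x,y).$$

Replacing the third line of (1.1) by $\sigma^\omega(x)\ge0$ gives the closed *relaxed feasible set* $M^*(\omega)\supset M(\omega)$. The reference parameter is $\omega^0=(t^0,0,0,0)$. All statements below are made under the following hypotheses.

**General Assumptions (GA).** $T$ is a metric space, $\mathcal K\subset\mathbb R^l$ is nonempty and compact, and $\mathcal Y$ is a closed ball of positive radius in $\mathbb R^m$, $m\ge1$. Moreover:

- The multifunction $K$ from $T$ to $\mathcal K$ has a closed graph.
- The functions $h,q,g_k$ are continuous on $T\times\mathbb R^n$, $T\times\mathbb R^n\times\mathcal K$ and $T\times\mathbb R^n\times\mathbb R^m$, respectively. The gradients $\nabla_xh$, $\nabla_xq$, $\nabla_xg_k$, $\nabla_yg_k$ exist and are continuous there.
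- The reference point $x^0$ belongs to $M^*(\omega^0)$.
- The set of *active indices* $E:=\{y\in\mathcal Y\mid G^{\omega^0}(x^0,y)=0\}$ lies in the interior of $\mathcal Y$.

The cases $p=0$, $s=0$ and $K(t)=\emptyset$ are allowed. If $x^0\in M(\omega^0)$, then $E$ is the usual set of all $y\in Y(\omega^0,x^0)$ with $g_0(t^0,x^0,y)=0$.

Klatte and Henrion [15, Theorems 3.3 and 3.4], extending [10], proved that a standard system is metrically regular if and only if the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) of [14] holds. The cone constraint counterpart is due to Robinson [17] and Cominetti [4]. In [15, Section 5], an extension to generalized semi-infinite programs is posed as a question. Our purpose is to answer it for this theorem.

For standard systems, exact moduli have since been computed in the linear and convex cases [2, 3]. Gfrerer and Mordukhovich [7] treat finitely many constraint functions with a nonconvex target set. For generalized systems with polynomial data, Hölder error bounds are given in [16]. The work closest to ours concerns the generalized EMFCQ of Jongen, Rückmann and Stein [13] and the symmetric condition Sym-MFCQ of Guerra-Vázquez, Jongen and Shikhman [8]. Both ask for a common ascent direction for *all* lower level Fritz John multipliers. Sufficiency of such a condition for metric regularity can be deduced from Auslender's theorem on Lipschitz systems [1] and the estimates for marginal functions in [6]. It is, however, not necessary (Example 3.8). We know of no earlier first-order characterization for generalized systems.

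Section 2 introduces the *facial* Mangasarian–Fromovitz constraint qualification (FMFCQ) and an associated number $\gamma\ge0$. The new feature is that a lower level multiplier is discarded if its support consists of more than $m+1$ gradients which span $\mathbb R^m$.

Section 3 contains the main result, Theorem 3.5. Under GA, and with $b$ measured in the $C^1$ norm, (1.1) is metrically regular if and only if FMFCQ holds, and the modulus is $1/\gamma$. The proof rests on determining which multipliers can appear together when a perturbation splits one active index into several. Examples show that the equivalence fails if $b$ is restricted to constants or measured in the supremum norm.

Section 4 derives the local form of the closure formula of [8] from FMFCQ. It also shows that FMFCQ characterizes lower semicontinuity of the relaxed feasible set for all $C^1$-close data. Section 5 lists what is left open.

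It remains to fix some notation. We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $\alpha_+:=\max\{\alpha,0\}$. Right-hand sides are measured by

$$\|b\|:=\max_k\max_{y\in\mathcal Y}\max\{|b_k(y)|,\|\nabla b_k(y)\|\},\qquad \|(a,c,b)\|:=\max\{\|a\|_\infty,\ \max_{\mathcal K}|c|,\ \|b\|\}.$$

For $\tau\in\mathbb R$, the function $b+\tau$ has the components $b_k+\tau$. The argument $t^0$ and the superscript $\omega^0$ are omitted, and a superscript $b$ stands for $\omega=(t^0,0,0,b)$. We put

$$Z:=\{z\in K(t^0)\mid q(x^0,z)=0\},\qquad A_k(y):=\nabla_xg_k(x^0,y),\qquad D_k(y):=\nabla_yg_k(x^0,y),$$

and $A(y)\mu:=\sum_{k=0}^s\mu_kA_k(y)$. The sets $E$ and $Z$ are compact. If $p=0$ and $E=Z=\emptyset$, then $x\in M(\omega)$ for all $(\omega,x)$ near $(\omega^0,x^0)$. We exclude this trivial case.

Finally, $\chi$ denotes a fixed smooth function on the Euclidean space at hand, with values in $[0,1]$, which equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. We put $\chi_\rho(y):=\chi(y/\rho)$, so that $\|\nabla\chi_\rho\|\le L/\rho$ with a constant $L$.

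## 2 THE FACIAL CONSTRAINT QUALIFICATION

In this section we single out certain faces of the lower level multiplier sets and state the constraint qualification in primal and dual form.

### 2.1 Lower Level Multipliers

For $y\in E$ let $I(y):=\{k\in\{0,\dots,s\}\mid g_k(x^0,y)=0\}$. For $J\subset I(y)$ define

$$\Lambda_J(y):=\Big\{\mu\in\mathbb R^{s+1}_+\ \Big|\ \operatorname{supp}\mu\subset J,\ \ \sum_k\mu_k=1,\ \ \sum_k\mu_kD_k(y)=0\Big\},$$

where $\operatorname{supp}\mu:=\{k\mid\mu_k>0\}$. The support of a set of multipliers is the union of the supports of its elements. By $\operatorname{rk}J$ we mean the rank of $\{D_k(y)\mid k\in J\}$; the index $y$ will be clear from the context.

The polytope $\Lambda(y):=\Lambda_{I(y)}(y)$ consists of the normalized Fritz John multipliers at $y$. Since $y$ is an interior minimizer of $G(x^0,\cdot)$, Gordan's theorem gives $\Lambda(y)\ne\emptyset$. The faces of $\Lambda(y)$ are the sets $\Lambda_J(y)$. As in linear programming, $\mu\in\Lambda(y)$ is a vertex if and only if the vectors $(D_k(y),1)$, $k\in\operatorname{supp}\mu$, are linearly independent.

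We call a nonempty set $\Lambda_J(y)$ a *cell at $y$* if it is a singleton or if $\operatorname{rk}J<m$. In particular, each vertex forms a cell. Further, let

$$\Lambda^*(y):=\{\mu\in\Lambda(y)\mid\ |\operatorname{supp}\mu|\le m+1\ \text{ or }\ \operatorname{rk}(\operatorname{supp}\mu)<m\}.$$

**Lemma 2.1** *Let $y\in E$.*

a. *$\Lambda^*(y)$ is the union of the cells at $y$. In particular, it is closed.*

b. *If $|I(y)|\le m+1$, or if $y$ is not isolated in $E$, then $\Lambda(y)$ itself is a cell.* ◇

**Proof.** Every nonempty $\Lambda_J(y)$ with $|J|\le m+1$ is a cell. Indeed, if $\operatorname{rk}J=m$, then the solutions of $\sum_{k\in J}\mu_kD_k(y)=0$ form a space of dimension at most one, so $\Lambda_J(y)$ is a singleton. This gives the first case of b. Taking $J=\operatorname{supp}\mu$, we also see that each $\mu\in\Lambda^*(y)$ lies in a cell. Conversely, every cell is contained in $\Lambda^*(y)$, because a vertex has at most $m+1$ positive components.

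Now let $y^\nu\to y$ with $y^\nu\in E\setminus\{y\}$. We may assume that $(y^\nu-y)/\|y^\nu-y\|\to d$. For $k\in I(y)$ we have $g_k(x^0,y^\nu)\le0=g_k(x^0,y)$, hence $D_k(y)^{\rm T}d\le0$. Thus every $\mu\in\Lambda(y)$ is supported in $J:=\{k\in I(y)\mid D_k(y)^{\rm T}d=0\}$. Therefore $\Lambda(y)=\Lambda_J(y)$, and $\operatorname{rk}J<m$ since $d\ne0$. □

The next lemma collects the polyhedral estimates needed later.

**Lemma 2.2** *Fix $\bar y\in E$ and omit it as an argument. There is a constant $C\ge\max\{1,\|A_0\|,\dots,\|A_s\|\}$ such that the following holds for each nonempty $J\subset I(\bar y)$.*

a. *If $\Lambda_J=\emptyset$, then some unit vector $d$ satisfies $D_k^{\rm T}d\le-1/C$ for all $k\in J$.*

b. *If $\Lambda_J\ne\emptyset$ and $\xi\in\mathbb R^n$ is a unit vector, then some $d$ with $\|d\|\le C$ satisfies*
$$A_k^{\rm T}\xi+D_k^{\rm T}d\ \ge\ \min_{\mu\in\Lambda_J}\xi^{\rm T}A\mu\qquad(\forall k\in J).$$

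c. *If $k\in\operatorname{supp}\Lambda_J$, then $\mu_k\ge1/C$ for some $\mu\in\Lambda_J$.*

d. *If $\operatorname{supp}\Lambda_J=J$ and $\operatorname{rk}J=m$, then $\max_{k\in J}D_k^{\rm T}d\ge\|d\|/C$ for all $d\in\mathbb R^m$.* ◇

**Proof.** There are finitely many sets $J$, and each assertion persists when $C$ is enlarged. So they may be treated separately. Assertion a. is Gordan's theorem, and c. is evident.

By linear programming duality, the minimum in b. equals $\max_d\min_{k\in J}(A_k^{\rm T}\xi+D_k^{\rm T}d)$. Hence the system in b. is solvable. By Hoffman's lemma [11], a solvable system $D_k^{\rm T}d\ge\alpha_k$ $(k\in J)$ has a solution of norm at most $H\max_k|\alpha_k|$, where $H$ depends only on the $D_k$. In our case $|\alpha_k|\le2\max_j\|A_j\|$, which proves b.

In d., some $\mu\in\Lambda_J$ has support $J$. So $D_k^{\rm T}d\le0$ for all $k\in J$ forces $D_k^{\rm T}d=0$ for all $k\in J$, and hence $d=0$. Compactness of the unit sphere gives the estimate. □

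### 2.2 Primal and Dual Form

We say that the *facial Mangasarian–Fromovitz constraint qualification* (FMFCQ) holds at $x^0$ if the gradients $\nabla h_i(x^0)$ are linearly independent and if, for each choice of one cell $F(y)$ at every $y\in E$, there is some $\xi\in\mathbb R^n$ with

$$
\begin{aligned}
\xi^{\rm T}\nabla h_i(x^0)&=0&&(i=1,\dots,p),\\
\xi^{\rm T}\nabla_xq(x^0,z)&>0&&(\forall z\in Z),\\
\xi^{\rm T}A(y)\mu&>0&&(\forall y\in E,\ \forall\mu\in F(y)).
\end{aligned}\tag{2.1}
$$

The vector $\xi$ may depend on the choice of cells. If (2.1) is required with $F(y)=\Lambda(y)$ instead, one obtains Sym-MFCQ [8], here supplemented by the standard constraints. Thus Sym-MFCQ implies FMFCQ.

For the dual form, let $\mathcal V$ be the set of all finite sums

$$w=\sum_{i=1}^pu_i\nabla h_i(x^0)+\sum_j\lambda_j\nabla_xq(x^0,z^j)+\sum_j\nu_jA(y^j)\mu^j\tag{2.2}$$

such that $z^j\in Z$, the points $y^j\in E$ are *pairwise distinct*, $\mu^j\in\Lambda^*(y^j)$, and

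$$\lambda_j\ge0,\qquad\nu_j\ge0,\qquad\sum_i|u_i|+\sum_j\lambda_j+\sum_j\nu_j=1.$$

We define

$$\gamma:=\inf\{\|w\|\mid w\in\mathcal V\}.\tag{2.3}$$

Cells are convex. Hence several terms with the same $y^j$ can be merged into one, provided that their multipliers lie in a common cell.

**Proposition 2.3** *The set $\mathcal V$ is compact, and FMFCQ holds at $x^0$ if and only if $\gamma>0$.* ◇

**Proof.** Clearly $\mathcal V$ is bounded. Consider a convergent sequence in $\mathcal V$. By Carathéodory's theorem, each of its elements has a representation (2.2) with at most $n+1$ terms. Passing to a subsequence, we may assume that the number of terms of each type is constant and that all coefficients, indices and multipliers converge. The graph of $\Lambda$ over $E$ is closed, so the limits satisfy $\mu^j\in\Lambda(y^j)$.

If a limit $y^j$ is isolated in $E$, the corresponding sequence of indices is eventually constant. Then no other index sequence has this limit, and $\mu^j\in\Lambda^*(y^j)$ by Lemma 2.1a. If $y^j$ is not isolated, then $\Lambda(y^j)$ is a cell by Lemma 2.1b, and all terms with this limit can be merged. Hence $\mathcal V$ is closed.

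Suppose that FMFCQ holds and $\gamma=0$. Then (2.2) holds with $w=0$. Choose cells $F(y^j)\ni\mu^j$, and arbitrary cells at the other active indices. Multiplying (2.2) by a vector $\xi$ from (2.1) gives $\lambda=0$ and $\nu=0$. Linear independence then gives $u=0$, which contradicts the normalization.

Conversely, let $\gamma>0$. Then the $\nabla h_i(x^0)$ are linearly independent, and we may assume that $Z$ or $E$ is nonempty. Given cells $F(y)$, put

$$Q:=\operatorname{conv}\Big(\{\nabla_xq(x^0,z)\mid z\in Z\}\cup\bigcup_{y\in E}A(y)F(y)\Big)+\operatorname{span}\{\nabla h_1(x^0),\dots,\nabla h_p(x^0)\}.$$

Each element of $Q$ is an element of $\mathcal V$ times a factor at least $1$. So the point $\xi$ of least norm in $\operatorname{cl}Q$ is nonzero, and $\xi^{\rm T}w\ge\|\xi\|^2$ for all $w\in Q$. This implies (2.1). □

## 3 CHARACTERIZATION OF METRIC REGULARITY

We first define metric regularity for (1.1). Two lemmas then describe the behavior of $\sigma^\omega$ caused by a single active index, one from below and one from above. The main results follow from them.

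### 3.1 The Residual

Define

$$r(\omega,x):=\max\Big\{\|h(t,x)-a\|_\infty,\ \max_{z\in K(t)}\big(c(z)-q(t,x,z)\big)_+,\ \big(-\sigma^\omega(x)\big)_+\Big\},$$

where vacuous terms are zero. This function is continuous in $x$, is Lipschitz with constant $1$ in $(a,c,b)$, and vanishes exactly for $x\in M^*(\omega)$. By GA, $r(\omega,x)\to0$ as $(\omega,x)\to(\omega^0,x^0)$.

The inequality $\sigma^\omega(x)>0$ implies the third line of (1.1). Hence

$$M^*(t,a,c,b+\delta)\subset M(t,a,c,b)\qquad(\forall\delta>0).\tag{3.1}$$

With $r=r(\omega,x)$, we get $x\in M(t,h(t,x),c-r,b-r-\delta)$ for all $\delta>0$. Together with the Lipschitz property this yields

$$r(\omega,x)=\inf\{\|(a',c',b')-(a,c,b)\|\mid x\in M(t,a',c',b')\}.$$

So $r$ is the distance in the space of right-hand sides that occurs in the usual definition of metric regularity.

Accordingly, (1.1) is called *metrically regular* at $(\omega^0,x^0)$ with constant $\beta>0$ if

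$$\operatorname{dist}(x,M(\omega))\le\beta\,r(\omega,x)\tag{3.2}$$

for all $(\omega,x)$ in a neighborhood of $(\omega^0,x^0)$. The infimum of these constants is the *modulus*. If (3.2) is required only for $t=t^0$, we speak, as in [15], of *metric RHS-regularity*. Note that (3.2) estimates the distance to the original feasible set.

### 3.2 Local Ascent

Let $S(\omega,x)$ be the set of minimizers of $G^\omega(x,\cdot)$ on $\mathcal Y$. With $\Lambda(\bar y)$ in place of $F$, the following lemma would be a uniform version of the classical lower estimate for marginal functions, cf. [6]. The point is that a single cell suffices.

**Lemma 3.1** *Let $\bar y\in E$ and $\varepsilon>0$. There are an open ball $U\subset\mathcal Y$ with center $\bar y$ and a neighborhood $\mathcal W$ of $(\omega^0,x^0)$ with the following property. For each $(\omega,x)\in\mathcal W$ there is a cell $F$ at $\bar y$ such that, for every unit vector $\xi$ and every $y\in S(\omega,x)\cap U$,*

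$$G^\omega(x+\tau\xi,y')\ \ge\ \sigma^\omega(x)+\tau\Big(\min_{\mu\in F}\xi^{\rm T}A(\bar y)\mu-\varepsilon\Big)\tag{3.3}$$

*whenever $\tau\ge0$ and $(\tau,y')$ is sufficiently close to $(0,y)$.* ◇

**Proof.** We omit the argument $\bar y$, take $C$ from Lemma 2.2, and put $\eta:=\min\{1,\varepsilon\}/(3C^2)$. Choose a neighborhood $\mathcal O$ of $\omega^0$ and open balls $V$ around $x^0$ and $U\subset\mathcal Y$ around $\bar y$ such that, on $\mathcal O\times V\times U$,

$$\|\nabla_xg_k^\omega-A_k\|\le\eta,\quad\|\nabla_yg_k^\omega-D_k\|\le\eta\quad(\forall k),\qquad g_k^\omega<G^\omega\quad(\forall k\notin I(\bar y)).$$

For $\omega\in\mathcal O$, $x,x'\in V$ and $y,y'\in U$, the mean value theorem gives

$$\big|g_k^\omega(x',y')-g_k^\omega(x,y)-A_k^{\rm T}(x'-x)-D_k^{\rm T}(y'-y)\big|\le\eta\big(\|x'-x\|+\|y'-y\|\big).\tag{3.4}$$

Fix $(\omega,x)\in\mathcal W:=\mathcal O\times V$, and write $\bar\sigma:=\sigma^\omega(x)$ and $S:=S(\omega,x)\cap U$. If $S=\emptyset$, any cell will do. Otherwise put, for $y\in S$,

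$$I_y:=\{k\mid g_k^\omega(x,y)=\bar\sigma\}\subset I(\bar y),\qquad F_y:=\Lambda_{I_y}.$$

Thus $I_y$ refers to the perturbed data, whereas $F_y$ is a face of the unperturbed polytope $\Lambda(\bar y)$.

Each $F_y$ is nonempty. Otherwise Lemma 2.2a, (3.4) and $\eta<1/C$ would give a direction $d$ with $G^\omega(x,y+\tau d)<\bar\sigma$ for small $\tau>0$, which is impossible. Let

$$J:=\bigcup_{y\in S}\operatorname{supp}F_y .$$

Then $F_y\subset\Lambda_J$ for all $y\in S$, and $\operatorname{supp}\Lambda_J=J$.

*Case 1: $\operatorname{rk}J<m$.* Then $F:=\Lambda_J$ is a cell. Given $\xi$ and $y\in S$, choose $d$ by Lemma 2.2b for the set $I_y$. Let $(\tau,y')$ be close to $(0,y)$, and put $y'':=y'-\tau d\in U$. We have $G^\omega(x,y'')\ge\bar\sigma$, while $g_k^\omega(x,y'')<\bar\sigma$ for $k\notin I_y$ by continuity. So $g_k^\omega(x,y'')\ge\bar\sigma$ for some $k\in I_y$. For this $k$, (3.4) yields

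$$g_k^\omega(x+\tau\xi,y')\ \ge\ \bar\sigma+\tau(A_k^{\rm T}\xi+D_k^{\rm T}d)-\eta\tau(1+C)\ \ge\ \bar\sigma+\tau\Big(\min_{\mu\in F_y}\xi^{\rm T}A\mu-\varepsilon\Big).$$

Since $F_y\subset F$, this proves (3.3).

*Case 2: $\operatorname{rk}J=m$.* We first show that $S$ is a singleton. Let $\Delta$ be its diameter. For $y,y'\in S$ and $k\in I_y$ we have $g_k^\omega(x,y')\le\bar\sigma=g_k^\omega(x,y)$. Hence, by (3.4),

$$D_k^{\rm T}(y'-y)\le\eta\Delta.\tag{3.5}$$

Now let $k\in J$ and $y',y''\in S$. By Lemma 2.2c there are $y\in S$ and $\mu\in F_y$ with $\mu_k\ge1/C$. By (3.5),

$$\mu_kD_k^{\rm T}(y''-y)=-\sum_{j\ne k}\mu_jD_j^{\rm T}(y''-y)\ge-\eta\Delta .$$

So $D_k^{\rm T}(y''-y)\ge-C\eta\Delta$, and (3.5) gives $D_k^{\rm T}(y'-y'')\le2C\eta\Delta$. This holds for all $k\in J$, so Lemma 2.2d implies $\Delta\le2C^2\eta\Delta$. As $2C^2\eta<1$, we obtain $\Delta=0$.

Thus $S=\{y\}$ and $J\subset I_y$. Let $\mu$ be a vertex of $\Lambda_J$, and take the cell $F:=\{\mu\}$. Given $\xi$, $\tau\ge0$ and $y'\in U$, put

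$$d:=y'-y,\qquad\Theta:=\max_{k\in J}\big(\tau A_k^{\rm T}\xi+D_k^{\rm T}d\big).$$

Averaging with $\mu$ gives $\Theta\ge\tau\xi^{\rm T}A\mu$, and Lemma 2.2d gives $\Theta\ge\|d\|/C-C\tau$. We combine these bounds with the weights $1-\eta C$ and $\eta C$ and obtain

$$\Theta\ge\tau\xi^{\rm T}A\mu+\eta\|d\|-2\eta C^2\tau .$$

If $x+\tau\xi\in V$, then (3.4) and $J\subset I_y$ yield

$$G^\omega(x+\tau\xi,y')\ \ge\ \bar\sigma+\Theta-\eta(\tau+\|d\|)\ \ge\ \bar\sigma+\tau\big(\xi^{\rm T}A\mu-\eta(1+2C^2)\big).$$

This implies (3.3). □

### 3.3 Splitting of an Active Index

Conversely, a $C^1$-small right-hand side can make all vertices of a cell appear at once, each at an active index of its own.

**Lemma 3.2** *Let $\bar y\in E$ and $\mu\in\Lambda^*(\bar y)$, and let $\varepsilon>0$ satisfy $B(\bar y,\varepsilon)\subset\operatorname{int}\mathcal Y$. There are a function $b\in C^1(\mathcal Y,\mathbb R^{s+1})$ vanishing outside $B(\bar y,\varepsilon)$ and a vector $v\in\mathbb R^n$ such that*

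$$\|b\|\le\varepsilon,\qquad\|v-A(\bar y)\mu\|\le\varepsilon,\qquad G^b(x^0,\cdot)\ge0\ \text{ on }\mathcal Y,$$

$$\min_{y\in B(\bar y,\varepsilon)}G^b(x,y)\ \le\ v^{\rm T}(x-x^0)+o(\|x-x^0\|).\tag{3.6}$$

◇

**Proof.** Assume $\bar y=0$, and write $I:=I(0)$ and $D_k:=D_k(0)$. Let $F$ be a cell containing $\mu$, with vertices $\mu^1,\dots,\mu^N$, and write $\mu=\sum_i\alpha_i\mu^i$ as a convex combination. Put $J_i:=\operatorname{supp}\mu^i$ and $J:=\bigcup_iJ_i$. Averaging with $\mu^i$ shows that

$$\max_{k\in J_i}D_k^{\rm T}y\ge0\qquad(\forall y\in\mathbb R^m,\ i=1,\dots,N).\tag{3.7}$$

We construct the functions $\phi_k=g_k(x^0,\cdot)-b_k$. For $k\notin I$ we take $b_k=0$.

*Linearization.* For $k\in I$ let $R_k(y):=g_k(x^0,y)-D_k^{\rm T}y$, and put

$$\theta=\theta(\rho):=\max_{k\in I}\ \max_{\|y\|\le2\rho}\|\nabla R_k(y)\|.$$

Then $\theta\to0$ as $\rho\downarrow0$, and $|R_k|\le2\rho\theta$ on $B(0,2\rho)$. Define provisionally

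$$\phi_k:=g_k(x^0,\cdot)-\chi_\rho R_k+2\rho\theta\,(\chi_{2\rho}-\chi_{\rho/2})\qquad(k\in I).$$

This modification vanishes outside $B(0,4\rho)$. Its values are bounded by $4\rho\theta$ and its gradient by $(1+7L)\theta$. Fix $\rho<\varepsilon/4$ so small that both bounds are at most $\varepsilon/2$ and that, for all $y\in B(0,\rho)$,

$$g_k(x^0,y)<0\quad(\forall k\notin I),\qquad\|A_k(y)-A_k(0)\|\le\varepsilon\quad(\forall k).$$

The function $\chi_{2\rho}-\chi_{\rho/2}$ is nonnegative, vanishes on $B(0,\rho/2)$, and equals $1$ for $\rho\le\|y\|\le2\rho$. Hence, for $k\in I$,

$$
\begin{aligned}
\phi_k(y)&=D_k^{\rm T}y&&\text{if }\|y\|\le\rho/2,\\
\phi_k(y)&\ge D_k^{\rm T}y&&\text{if }\|y\|\le2\rho,\\
\phi_k(y)&\ge g_k(x^0,y)&&\text{if }\|y\|\ge2\rho.
\end{aligned}
$$

By (3.7) and $G(x^0,\cdot)\ge0$, we have $\max_k\phi_k\ge0$ on $\mathcal Y$.

*Separation of the vertices.* Choose $\delta>0$ such that $\delta\chi_{\rho/4}$ has $C^1$ norm at most $\varepsilon/2$. There are distinct points $y^1,\dots,y^N\in B(0,\rho/4)$ with

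$$D_k^{\rm T}y^i=0\quad(\forall k\in J),\qquad D_k^{\rm T}y^i<\delta\quad(\forall k\in I).$$

Indeed, for $N=1$ take $y^1=0$. For $N\ge2$, the definition of a cell gives $\operatorname{rk}J<m$, and we take points near $0$ on a line orthogonal to all $D_k$, $k\in J$.

Choose $\kappa>0$ such that the balls $B(y^i,2\kappa)$ are disjoint and lie in $B(0,\rho/2)$. Then choose $\delta'>0$ such that $\delta'\chi_\kappa$ has $C^1$ norm at most $\varepsilon/2$. We make two further changes:

- From $\phi_k$, $k\in I\setminus J$, subtract $\delta\chi_{\rho/4}$.
- For each $i$, subtract $\delta'\chi_\kappa(\cdot-y^i)$ from $\phi_k$, $k\in J\setminus J_i$.

This defines $b$, and $\|b\|\le\varepsilon$. Both changes take place in $B(0,\rho/2)$. At each point $y$ of this ball there is still some $i$ with $\phi_k(y)=D_k^{\rm T}y$ for all $k\in J_i$. So $G^b(x^0,\cdot)\ge0$ on $\mathcal Y$, by (3.7). Moreover,

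$$\phi_k(y^i)=0,\quad\nabla\phi_k(y^i)=D_k\quad(k\in J_i),\qquad\phi_k(y^i)<0\quad(k\notin J_i).\tag{3.8}$$

*The upper estimate.* Fix $i$. The vectors $(D_k,1)$, $k\in J_i$, are linearly independent. Hence there are linear maps $d:\mathbb R^n\to\mathbb R^m$ and $\ell:\mathbb R^n\to\mathbb R$ with

$$A_k(y^i)^{\rm T}\xi+D_k^{\rm T}d(\xi)=\ell(\xi)\qquad(\forall k\in J_i,\ \forall\xi\in\mathbb R^n).$$

Averaging with $\mu^i$ shows that $\ell(\xi)=\xi^{\rm T}A(y^i)\mu^i$. By (3.8),

$$G^b\big(x^0+\xi,\ y^i+d(\xi)\big)=\xi^{\rm T}A(y^i)\mu^i+o(\|\xi\|).$$

For small $\xi=x-x^0$, the minimum in (3.6) is at most each of these $N$ values, and hence at most their convex combination with the weights $\alpha_i$. So $v:=\sum_i\alpha_iA(y^i)\mu^i$ has the required properties. □

### 3.4 Sufficiency, Necessity and the Exact Modulus

**Theorem 3.3** *Suppose GA. If FMFCQ holds at $x^0$, then (1.1) is metrically regular at $(\omega^0,x^0)$ with every constant $\beta>1/\gamma$.* ◇

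**Proof.** Choose $\varepsilon>0$ with $\gamma-\varepsilon>1/\beta$. Cover $E$ by finitely many balls $U_1,\dots,U_N$ from Lemma 3.1, with distinct centers $y^1,\dots,y^N$. Choose a neighborhood $\mathcal O$ of $\omega^0$ and $\rho>0$ such that every $(\omega,x)\in\mathcal O\times B(x^0,2\rho)$ lies in the $N$ associated neighborhoods $\mathcal W$ and satisfies the following:

1. $\|\nabla_xh_i(t,x)-\nabla h_i(x^0)\|\le\varepsilon$ for all $i$.
2. If $z\in K(t)$ and $q(t,x,z)\le c(z)$, then $\|\nabla_xq(t,x,z)-\nabla_xq(x^0,z')\|\le\varepsilon$ for some $z'\in Z$.
3. If $y\in\mathcal Y$ and $G^\omega(x,y)\le0$, then $y\in U_1\cup\dots\cup U_N$.

This is possible because $\mathcal K$ and $\mathcal Y$ are compact and $K$ is closed: as $(\omega,x)\to(\omega^0,x^0)$, indices as in 2. and 3. accumulate only in $Z$ and $E$, respectively.

*A descent direction.* Let $(\omega,x)\in\mathcal O\times B(x^0,2\rho)$ with $r:=r(\omega,x)>0$. Let $F_j$ be the cell at $y^j$ provided by Lemma 3.1, and choose $e_i\in\{-1,1\}$ with $e_i(a_i-h_i(t,x))\ge0$. The convex hull of the compact set

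$$W:=\{e_i\nabla h_i(x^0)\mid i=1,\dots,p\}\ \cup\ \{\nabla_xq(x^0,z)\mid z\in Z\}\ \cup\ \bigcup_{j=1}^NA(y^j)F_j$$

is contained in $\mathcal V$. Normalizing its point of least norm, we get a unit vector $\xi$ with $\xi^{\rm T}w\ge\gamma$ for all $w\in W$. We claim that

$$r(\omega,x+\tau\xi)<r(\omega,x)-\tau/\beta\qquad\text{for all small }\tau>0.\tag{3.9}$$

By continuity, it suffices to consider those terms of the residual which equal $r$ at $x$.

If $|h_i(t,x)-a_i|=r$, then by 1. this term has derivative at most $-\gamma+\varepsilon$ in direction $\xi$.

If $\max_{z\in K(t)}(c(z)-q(t,x,z))=r$, then by Danskin's formula [5] its directional derivative is the largest value of $-\xi^{\rm T}\nabla_xq(t,x,z)$ over the maximizers $z$. By 2., this is at most $-\gamma+\varepsilon$.

If $-\sigma^\omega(x)=r$, then $S(\omega,x)\subset\bigcup_jU_j$ by 3. Lemma 3.1 and the compactness of $S(\omega,x)$ give an open set $U'\supset S(\omega,x)$ such that

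$$G^\omega(x+\tau\xi,y')\ge\sigma^\omega(x)+\tau(\gamma-\varepsilon)$$

for all $y'\in U'$ and all small $\tau\ge0$. On the compact set $\mathcal Y\setminus U'$ we have $G^\omega(x,\cdot)>\sigma^\omega(x)$, so the same inequality holds there for small $\tau$. Hence $\sigma^\omega(x+\tau\xi)\ge\sigma^\omega(x)+\tau(\gamma-\varepsilon)$, and (3.9) is proved.

*The distance estimate.* We use the standard passage from descent to error bounds, cf. Ioffe [12]. Let $\mathcal N\subset\mathcal O\times B(x^0,\rho)$ be an open neighborhood of $(\omega^0,x^0)$ on which $\beta r<\rho$. For $(\omega,x)\in\mathcal N$, the continuous coercive function

$$x'\mapsto\beta r(\omega,x')+\|x'-x\|$$

has a minimizer $\hat x$, and $\|\hat x-x\|\le\beta r(\omega,x)<\rho$. If $r(\omega,\hat x)>0$, then (3.9) at $\hat x$ contradicts minimality. Therefore

$$\operatorname{dist}(x,M^*(\omega))\le\beta r(\omega,x)\qquad\text{on }\mathcal N.$$

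Since $\mathcal N$ is open, we may apply this with $b+\delta$ in place of $b$, for small $\delta>0$. By (3.1), $\operatorname{dist}(x,M(\omega))\le\beta(r(\omega,x)+\delta)$. Letting $\delta\downarrow0$ gives (3.2). □

**Theorem 3.4** *Suppose GA. If (1.1) is metrically RHS-regular at $(\omega^0,x^0)$ with constant $\beta$, then $\beta\gamma\ge1$. In particular, FMFCQ holds at $x^0$.* ◇

**Proof.** *Auxiliary construction.* This part does not use regularity. By Proposition 2.3 there is a representation (2.2) with $\|w\|=\gamma$. Let $\varepsilon>0$ be so small that the balls $B(y^j,\varepsilon)$ are disjoint and lie in $\operatorname{int}\mathcal Y$. Apply Lemma 3.2 to each pair $(y^j,\mu^j)$, and let $b$ be the sum of the resulting functions. Then $\|b\|\le\varepsilon$ and $\sigma^b(x^0)\ge0$. Define

$$\Phi(x):=\sum_iu_ih_i(x)+\sum_j\lambda_jq(x,z^j)+\Big(\sum_j\nu_j\Big)\sigma^b(x).$$

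By (3.6) there is a vector $v$ with $\|v-w\|\le\varepsilon$ such that

$$\Phi(x^0)=0,\qquad\Phi(x)\le v^{\rm T}(x-x^0)+o(\|x-x^0\|).\tag{3.10}$$

Let $e_i:=\operatorname{sgn}u_i$, and put $\omega_\tau:=(t^0,\tau e,\tau,b+\tau)$ for $\tau\in\mathbb R$. The normalization of the coefficients gives

$$x\in M^*(\omega_\tau)\ \Longrightarrow\ \Phi(x)\ge\tau.\tag{3.11}$$

*Conclusion.* For $\tau>0$ we have $r(\omega_\tau,x^0)\le\tau$. If $\varepsilon$ and $\tau$ are small, RHS-regularity provides points $x_\tau$ in the closed sets $M^*(\omega_\tau)$ with $\|x_\tau-x^0\|\le\beta\tau$. By (3.10) and (3.11),

$$\tau\le(\gamma+\varepsilon)\beta\tau+o(\tau).$$

Divide by $\tau$, let $\tau\downarrow0$, and then let $\varepsilon\downarrow0$. □

Together with Proposition 2.3, the two theorems give our main result.

**Theorem 3.5** *Suppose GA, and let $b$ be measured in the $C^1$ norm. The following are equivalent:*

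a. *FMFCQ holds at $x^0$.*

b. *No sum (2.2) vanishes, that is, $0\notin\mathcal V$.*

c. *The system (1.1) is metrically regular at $(\omega^0,x^0)$.*

d. *The system (1.1) is metrically RHS-regular at $(\omega^0,x^0)$.*

*In this case, the modulus in both c. and d. equals $1/\gamma$, with $\gamma$ from (2.3).* ◇

**Remark 3.6** For $s=0$ and $g_0\equiv1$, the set $E$ is empty and FMFCQ is EMFCQ. The proof of Theorem 3.4 then uses constant right-hand sides only. So Theorems 3.3 and 3.4 of [15] are included, and lower semicontinuity of $K$ is not needed.

By Lemma 2.1b, FMFCQ and Sym-MFCQ coincide if at most $m$ index inequalities are active at each isolated point of $E$. This covers the case $s\le m$ and the case of lower level linear independence. In these cases Theorem 3.5 shows that Sym-MFCQ is necessary for metric regularity. ◇

**Remark 3.7** Let $r_0$ be the residual obtained by replacing $(-\sigma^\omega(x))_+$ with the largest violation $\max_{y\in Y(\omega,x)}(-g_0^\omega(x,y))_+$. This is the literal analogue of the residual in [15]. Since $r\le r_0$, FMFCQ also yields (3.2) with $r_0$.

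The converse holds if $x^0\in M(\omega^0)$ and the lower level Mangasarian–Fromovitz condition is satisfied on $E$. The latter means that for each $y\in E$ some $d$ has $D_k(y)^{\rm T}d<0$ for all $k\in I(y)\setminus\{0\}$.

To see this, let $(\omega^\nu,x^\nu)\to(\omega^0,x^0)$ and $y^\nu\in Y(\omega^\nu,x^\nu)$ with $\delta_\nu:=-g_0^{\omega^\nu}(x^\nu,y^\nu)>0$. Along a subsequence, $y^\nu\to y\in E$ and $\delta_\nu\to0$. Scale $d$ so that $D_0(y)^{\rm T}d<1$. Then

$$\limsup_\nu\ \delta_\nu^{-1}G^{\omega^\nu}(x^\nu,y^\nu+\delta_\nu d)<0,$$

so $\delta_\nu/r(\omega^\nu,x^\nu)$ is eventually bounded along this subsequence. Hence $r_0\le\text{const}\cdot r$ near $(\omega^0,x^0)$, and Theorem 3.4 applies. ◇

### 3.5 Examples

In all three examples there are no standard constraints, $\mathcal Y$ is the unit ball, $x^0=0$ is feasible, and $E=\{0\}$. The first one separates FMFCQ from Sym-MFCQ.

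**Example 3.8** Let $n=2$, $m=1$, $\alpha\ge0$ and

$$g_0=-y,\qquad g_1=y+x_1+\alpha x_2,\qquad g_2=y-x_1+\alpha x_2 .$$

The lower level problem is linear and has a Slater point. The polytope $\Lambda(0)$ is the segment between $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$, and its only cells are the two endpoints. Hence $\mathcal V=\{\frac12(1,\alpha),\frac12(-1,\alpha)\}$, and the system is metrically regular with modulus $2/\sqrt{1+\alpha^2}$.

For $\alpha=0$, the midpoint $\mu$ of the segment has $A(0)\mu=0$, so the conditions of [13] and [8] fail. For $\alpha>0$ they hold, but the use of all multipliers in (2.3) would give only the bound $2/\alpha$. ◇

For standard systems, constant right-hand sides suffice to test metric regularity [15, Remark 3.5]. For generalized systems they do not. In fact, regularity under constant right-hand sides cannot be decided from the values and gradients at $x^0$ and the active indices.

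**Example 3.9** Let $n=1$, $m=2$, $\alpha\in\{0,1\}$ and

$$g_0=-y_1+y_2^4,\qquad g_1=y_1+x+\alpha y_2^3,\qquad g_2=y_1-x-\alpha y_2^3 .$$

The values and gradients at $(x^0,0)$ do not depend on $\alpha$. Now $\operatorname{rk}I(0)=1<m$, so $\Lambda(0)$ is a cell, and $\mu=(\frac12,\frac14,\frac14)$ gives $\gamma=0$. Neither system is metrically regular.

For $\alpha=0$, small $x$ and small constant $b$, we have

$$\sigma^b(x)=\tfrac12\big(\max\{x-b_1,\,-x-b_2\}-b_0\big).$$

So (3.2) holds with $\beta=2$ for constant right-hand sides. For $\alpha=1$, the choice $y_2=-x^{1/3}$, $y_1=y_2^4/2$ gives $\sigma(x)\le\frac12|x|^{4/3}$ near $0$. If all $b_k\equiv\tau$ with small $\tau>0$, the residual at $x^0$ is $\tau$, while the distance to the feasible set is at least $(2\tau)^{3/4}$. So (3.2) fails for constant right-hand sides. ◇

The supremum norm, on the other hand, admits too many perturbations.

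**Example 3.10** Let $n=m=1$, $g_0=y$ and $g_1=x-y$. The system describes $x\ge0$, and $\gamma=\frac12$. Take $b_1=0$ and $b_0(y)=\delta^2+\delta\sin(y/\delta)$, which tends to zero uniformly as $\delta\downarrow0$. On $Y(\omega,0)=[0,1]$ we have $b_0-g_0\le\delta^2$, so $r(\omega,0)\le\delta^2$. At $y=\delta^{4/3}$ we have $b_0-g_0\ge\delta^2-y^3/(6\delta^2)>0$. Hence every $x\le\delta^{4/3}$ is infeasible, and (3.2) fails on every supremum norm neighborhood. ◇

## 4 STABILITY OF THE FEASIBLE SET

Under Sym-MFCQ, the closure of the feasible set is the relaxed feasible set [8]. The local form of this statement remains true under FMFCQ, uniformly in the parameter.

**Proposition 4.1** *Suppose GA, let FMFCQ hold at $x^0$, and let $\beta>1/\gamma$. There are neighborhoods $\mathcal O$ of $\omega^0$ and $V$ of $x^0$ such that*

$$V\cap\operatorname{cl}M(\omega)=V\cap M^*(\omega)\qquad(\forall\omega\in\mathcal O).$$

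*Moreover, if $\omega=(t,a,c,b)$ and $\omega'=(t,a',c',b')$ belong to $\mathcal O$ and $x\in V\cap M^*(\omega)$, then*

$$\operatorname{dist}(x,M(\omega'))\le\beta\,\|(a',c',b')-(a,c,b)\|.$$

◇

**Proof.** The estimate follows from Theorem 3.3, because $r(\omega,x)=0$ and $r$ is Lipschitz with constant $1$ in the right-hand sides. For $\omega'=\omega$ it gives $V\cap M^*(\omega)\subset\operatorname{cl}M(\omega)$. The other inclusion holds since $M^*(\omega)$ is closed. □

Next we show that even a purely qualitative stability property requires FMFCQ, once it is demanded of all nearby systems. For standard systems, the link between EMFCQ and stability under $C^1$ perturbations goes back to Jongen, Twilt and Weber [14].

Let $\mathcal P$ be the space of triples $\pi=(\tilde h,\tilde q,\tilde g)$ of functions of $x$, $(x,z)$ and $(x,y)$ which have the smoothness required in GA and are bounded together with the gradients named there. The norm of $\pi$ is the largest of the corresponding suprema, taken over all components. Let $M^*[\pi]$ be the relaxed feasible set for the data $(h,q,g)(t^0,\cdot)+\pi$, the index set $K(t^0)$ and zero right-hand sides. The mapping $M^*[\cdot]$ is *lower semicontinuous* at a point $(\pi,x)$ of its graph if $\operatorname{dist}(x,M^*[\pi'])\to0$ as $\pi'\to\pi$.

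**Theorem 4.2** *Suppose GA. Then FMFCQ holds at $x^0$ if and only if $M^*[\cdot]$ is lower semicontinuous at all points of its graph in some neighborhood of $(0,x^0)$.* ◇

**Proof.** Let FMFCQ hold. The family of perturbed systems satisfies GA with $T=\mathcal P$ and $K\equiv K(t^0)$. For $(\pi,x)$ in the graph and near $(0,x^0)$, and for $\pi'$ near $\pi$, Theorem 3.3 gives $\operatorname{dist}(x,M^*[\pi'])\le\beta\|\pi'-\pi\|$.

Now let FMFCQ fail, so that $\gamma=0$. For small $\varepsilon>0$, take $b$, $e$, $\Phi$ and $v$ from the auxiliary construction in the proof of Theorem 3.4, and extend $b$ by zero to $\mathbb R^m$. Then $\|v\|\le\varepsilon$. By [18, Proposition 8.5], an estimate of the form (3.10) implies that there is a $C^1$ function $\psi_0$ near $x^0$ with

$$\psi_0\ge\Phi,\qquad\psi_0(x^0)=0,\qquad\nabla\psi_0(x^0)=v.$$

Choose $\rho\in(0,1]$ such that $B(x^0,2\rho)$ lies in the interior of its domain and $\|\nabla\psi_0\|\le2\varepsilon$ there. Put $\psi:=\chi_\rho(\cdot-x^0)\,\psi_0$, extended by zero. Then $|\psi|\le4\varepsilon$ and $\|\nabla\psi\|\le(2+4L)\varepsilon$. For $\tau\ge0$ define

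$$\pi_\tau:=-\big((\psi+\tau)e,\ \ \psi+\tau,\ \ b+\psi+\tau\big)\in\mathcal P.$$

We have $\|\pi_0\|\le(5+4L)\varepsilon$, $x^0\in M^*[\pi_0]$, and $\pi_\tau\to\pi_0$ as $\tau\downarrow0$.

If $x\in M^*[\pi_\tau]$, then (3.11), applied with $\psi(x)+\tau$ in place of $\tau$, gives $\Phi(x)\ge\psi(x)+\tau$. Since $\Phi\le\psi$ on $B(x^0,\rho)$, it follows that

$$M^*[\pi_\tau]\cap B(x^0,\rho)=\emptyset\qquad(\forall\tau>0).$$

So lower semicontinuity fails at $(\pi_0,x^0)$, and $\pi_0$ can be taken arbitrarily small. □

## 5 CONCLUDING REMARKS

We have treated index sets described by inequalities. Equations in the description of $Y(\omega,x)$ need a separate analysis. Writing an equation as two inequalities allows their right-hand sides to move independently, and this gives $\gamma=0$ as soon as $E\ne\emptyset$. Active indices on the boundary of $\mathcal Y$ were also excluded, since the ball only serves to keep the indices bounded.

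The $C^1$ norm enters the necessity proof through the linearization in Lemma 3.2. For smoother data and right-hand sides which are small in the $C^2$ norm, or constant, FMFCQ remains sufficient. Example 3.9 shows that a characterization for constant right-hand sides must use more than first-order information at the reference point. We leave the characterization for these two smaller classes of perturbations open.
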